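# Optimal Error Bounds for Continuous Weak Features Learning with Two Imputations

Claude

*Autonomous unpublished manuscript*

## Abstract

In weak features learning (WFL), some inputs are observed only in missing, noisy or ambiguous form. A model $g$ estimates them, and a model $f$ predicts the label from the estimates. Sugiyama and Uchida bounded the excess risk of continuous WFL in terms of a quantity $K$ that is affine in the mean squared error (MSE) of $g$. Unless the best risk is small, their bound grows as $\sqrt K$. We improve it in two ways, without assuming continuity of $f$. First, for squared, logistic and other mixable bounded losses, predicting from two imputations replaces $\sqrt K$ by $K$. Second, for every bounded loss, learning $g$ jointly with $f$ replaces the estimation error of $g$ by the *square* of the Rademacher complexity of its class, up to logarithms. This can be polynomially smaller than the minimax MSE. For feature classes with entropy exponent $p>2$, the two improvements take the cost of learning $g$ from $n^{-1/(2+p)}$ to $n^{-2/p}$. We prove matching lower bounds, and show that sequential learning cannot attain this rate.

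## 1. Introduction

Measurement cost, limited precision and privacy often prevent a learner from observing the exact values of some inputs. Such inputs are called weak features (WFs). WFL handles them with two models. A *feature estimation model* $g$ reconstructs the WFs from the ordinary features, and a *label prediction model* $f$ solves the downstream task.

Sugiyama and Uchida analyzed this scheme for discrete WFs (2025a) and continuous WFs (2025b). The main result of the latter paper, its Theorem 4.3, bounds the excess risk of $f$ for a fixed $g$. We call it the *SU bound*. Inserting an MSE guarantee for $g$ turns it into a guarantee for sequential learning, which fits $g$ first and $f$ second.

Two questions remain. (1) Is the square-root dependence on the error of $g$ necessary? (2) When $g$ is learned, does the rate at which it can be estimated limit the rate of prediction? Our contributions are the following.

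1. We introduce a predictor based on two imputations (Section 3). For curved losses, its excess risk is linear in the feature error (Section 4.2).
2. We prove a Bernstein-type inequality that is uniform over $f$ and $g$ and needs no regularity of $f$ (Section 4.1). It shows that the complexity of the class of $g$ enters through its square (Section 4.3).
3. We prove that both improvements are optimal, and that sequential learning is polynomially slower however $g$ is estimated (Section 5).

The table gives the resulting orders for a finite class of label models, a fixed positive best risk and $n$ samples. Here $K^*\le1$ is the least value of $K$ over the feature class. In the last row, the SU bound is granted the minimax MSE rate $n^{-2/(2+p)}$.

| Feature class | SU bound | Ours, any bounded loss | Ours, curved loss |
|---|---|---|---|
| One fixed $g$ | $\sqrt{K^*}+n^{-1/2}$ | $\sqrt{K^*}+n^{-1/2}$ | $K^*+n^{-1}$ |
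| Worst-case Rademacher complexity $O(n^{-1/2})$ | $\sqrt{K^*}+n^{-1/4}$ | $\sqrt{K^*}+n^{-1/2}\log^2n$ | $K^*+n^{-1}\log^4n$ |
| Entropy exponent $p>2$ | $\sqrt{K^*}+n^{-1/(2+p)}$ | $\sqrt{K^*}+n^{-1/p}$ | $K^*+n^{-2/p}$ |

## 2. Related work

### 2.1. Ordinary Supervised Learning

Let $(X,Y)\sim p_*$, let $\mathcal F$ be a class of measurable predictors, and let $l$ be a bounded measurable loss, rescaled to $[0,1]$. Put
$$R_l(f)=\mathbb E\,l(f(X),Y),\qquad R^*=\inf_{f\in\mathcal F}R_l(f).$$
For $V\subset\mathbb R^n$ and independent uniform signs $\epsilon_i$, let $\operatorname{rad}(V)=\mathbb E\sup_{v\in V}\frac1n\sum_i\epsilon_iv_i$. Apply this to the values of a function class on $n$ points. The expectation over a sample from $p_*$ is the Rademacher complexity $\mathfrak R_n^*$, and the supremum over all samples is $\overline{\mathfrak R}_n$.

Throughout, $n\ge3$, and $C,c>0$ denote universal constants. As usual, we assume that suprema of empirical processes are measurable.

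### 2.2. Continuous WFL

Write $X=(X^{\rm w},X^{\rm o})$, where $X^{\rm w}\in\mathbb R^k$ holds the exact values of the WFs. Predictions may use only $X^{\rm o}$. Fix $\sigma>0$ and a class $\mathcal G$ of maps $g:\mathcal X^{\rm o}\to\mathbb R^k$. A model $g$ imputes from $q_g(\cdot|x)=\mathcal N(g(x),\sigma^2I)$. With $Z$ an independent standard Gaussian vector, the resulting risk is
$$R_{l,g}(f)=\mathbb E\,l\big(f(g(X^{\rm o})+\sigma Z,X^{\rm o}),Y\big).$$
Let $\mathfrak R_n^g$ be the Rademacher complexity under the imputed distribution. The feature error in the SU bound is
$$K(g)=\mathbb E\,\mathrm{KL}\big(p_*(\cdot|X^{\rm o},Y)\,\|\,q_g(\cdot|X^{\rm o})\big)=C_\sigma+\frac{\mathrm{MSE}(g)}{2\sigma^2},\tag{2.1}$$
where $\mathrm{MSE}(g)=\mathbb E|X^{\rm w}-g(X^{\rm o})|^2$ and $C_\sigma=\mathbb E\log p_*(X^{\rm w}|X^{\rm o},Y)+\frac k2\log(2\pi\sigma^2)$.

Let $l$ be $L_l$-Lipschitz, let $\hat f$ minimize the empirical version of $R_{l,g}$, and put $a_n=\sqrt{\log(4/\delta)/(2n)}$. The SU bound states that, with probability at least $1-\delta$,
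$$\begin{aligned}R_{l,g}(\hat f)-R^*\le{}&4\big(L_l\mathfrak R_n^*(\mathcal F)+L_l\mathfrak R_n^g(\mathcal F)+a_n\big)+2K(g)\\&+2\sqrt{2K(g)\big(R^*+4L_l\mathfrak R_n^*(\mathcal F)+2a_n\big)}.\end{aligned}\tag{2.2}$$

We interpret this result as its proof requires: the Gaussian noise is part of the predictor, and $C_\sigma$ involves a Lebesgue density. Sugiyama and Uchida discard $C_\sigma$ for finite-precision data, but in that case the divergence (2.1) is infinite. For example, take a constant $X^{\rm o}$, a uniform sign $Y$, $X^{\rm w}=10^{-s}Y$, $g=0$ and $\mathcal F=\{\operatorname{sign}\}$. Then $R^*=0$ and the MSE is arbitrarily small, yet no predictor beats guessing. Corollary 4.6 gives a valid bound without $C_\sigma$.

### 2.3. Theoretical Analyses of Estimated Features

Bing et al. (2025) obtain a bound linear in the feature MSE for kernel ridge regression with a Lipschitz feature map. Foster and Syrgkanis (2023) obtain second-order dependence on a nuisance estimate under Neyman orthogonality. Like (2.2), these bounds pay for the error achieved by a first-stage estimator. Xu and Raginsky (2022) bound gaps between Bayes risks by mutual information. Fathollah Pour and Ashtiani (2022) show that Gaussian noise between two classes controls the covering numbers of their composition, even when the outer class is not Lipschitz. Our Lemma 4.2 is a variance-sensitive development of that observation.

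We also use several other known ideas. Averaging over imputations is standard, and for log loss it has a variational bound linear in a Kullback–Leibler divergence; see Ipsen et al. (2022). Our two-step selection follows the star estimator of Audibert (2007) and the midpoint estimator studied by Kanade et al. (2022). Offset symmetrization is due to Liang et al. (2015). Squared Rademacher complexities appear in the optimistic rates of Srebro et al. (2010), where they give the rate when the best risk is near zero. For curved losses, we need no condition on $R^*$.

## 3. Formulation

### 3.1. Prediction from Two Imputations

We measure the feature error by
$$H(g)=\mathbb E\int\Big(\sqrt{dp_*(\cdot|X^{\rm o},Y)}-\sqrt{dq_g(\cdot|X^{\rm o})}\Big)^2.$$
This quantity is always finite, and $H(g)\le K(g)$.

**Definition 3.1.** Let $0<\eta\le1$. A loss is *$\eta$-curved* if there is a measurable map $m$ such that, for all predictions $a,b$ and labels $y$,
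$$l(m(a,b),y)\le\tfrac12\big(l(a,y)+l(b,y)\big)-\eta\big(l(a,y)-l(b,y)\big)^2.$$

This covers every $\zeta$-mixable loss, that is, every loss admitting an $m$ with $e^{-\zeta l(m(a,b),y)}\ge\frac12(e^{-\zeta l(a,y)}+e^{-\zeta l(b,y)})$. Indeed, we may assume $\zeta\le1$, and then $\log\cosh x\ge x^2/4$ on $[-1,1]$ gives $\eta=\zeta/16$. For squared and logistic losses on bounded intervals, $m$ can be the average.

For $\theta=(f,g)$ and $z=(x^{\rm o},y)$, let $\mu_\theta(z)$ and $v_\theta(z)$ be the mean and variance over $Z$ of $l(f(g(x^{\rm o})+\sigma Z,x^{\rm o}),y)$. Under independent imputations, the mean squared difference between the losses of $\theta$ and $\theta'$ is
$$d_{\theta\theta'}=v_\theta+v_{\theta'}+(\mu_\theta-\mu_{\theta'})^2.$$
Let $P$ be the law of $(X^{\rm o},Y)$ and $P_n$ the empirical law of $n$ independent samples. Thus $P\mu_\theta=R_{l,g}(f)$.

Two pairs $\theta_i=(f_i,g_i)$ and independent noises $Z_1,Z_2$ define the predictor
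$$\hat y(x)=m\big(f_1(g_1(x)+\sigma Z_1,x),\ f_2(g_2(x)+\sigma Z_2,x)\big).\tag{3.1}$$
By Definition 3.1, its risk $R(\hat y)=\mathbb E\,l(\hat y(X^{\rm o}),Y)$ satisfies
$$R(\hat y)\le\tfrac12P(\mu_{\theta_1}+\mu_{\theta_2})-\eta Pd_{\theta_1\theta_2}.\tag{3.2}$$

### 3.2. Learning Algorithm

**Definition 3.2.** The algorithm has three steps. Each minimization may have error $1/n$.

1. Choose any nonempty $\widehat{\mathcal G}\subseteq\mathcal G$, possibly using all the data.
2. Let $\theta_1=(f_1,g_1)$ minimize $P_n\mu_\theta$ over $\mathcal F\times\widehat{\mathcal G}$.
3. If $l$ is $\eta$-curved, let $\theta_2$ minimize $P_n(\mu_\theta-\eta d_{\theta_1\theta})$ over the same set, and return (3.1). Otherwise return $\theta_1$.

The weak observations enter through step 1. If $\widehat{\mathcal G}$ is a single fitted model, steps 1 and 2 are sequential learning. Taking $\widehat{\mathcal G}=\mathcal G$ gives joint learning. One may also keep all models that fit the weak observations well, so that the selected models remain accurate feature estimators.

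## 4. Theoretical analysis

### 4.1. Analytical Tools

The first tool compares imputed and exact features. Inequality (4.1) is essentially Lemma 4.1 of Sugiyama and Uchida (2025b). Inequality (4.2) shows that subtracting a multiple of the imputation variance removes the square root. See Appendix A.1 for the proof.

**Lemma 4.1.** *For every $\theta=(f,g)$ and $b>0$,*
$$\sqrt{P\mu_\theta}\le\sqrt{R_l(f)}+\sqrt{H(g)},\tag{4.1}$$
$$P\mu_\theta-bPv_\theta\le R_l(f)+(1+1/b)H(g).\tag{4.2}$$

The second tool controls the sampling error. Let $N(u)$ be the largest, over $x_1,\dots,x_n$, covering number of $\{(g(x_i))_{i\le n}:g\in\mathcal G\}$ at radius $u\sigma$ in the norm $\max_i|\cdot|$. Centers may be arbitrary. With $u_j=2^{-j}/\sqrt{\log n}$, define the Dudley-type sum
$$\Gamma_n=\inf_{J\ge0}\Big\{u_J+\sqrt{\frac{\log N(u_0)}n}+\sum_{j=1}^Ju_j\sqrt{\frac{\log N(u_j)}n}\Big\}.$$
It is zero when $\mathcal G$ has one element.

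Let $l\circ\mathcal F$ be the loss class. We call $(M,\Delta)$ *admissible* in each of the following cases.

- **(F1)** $M=1$ and $\Delta=\overline{\mathfrak R}_n(l\circ\mathcal F)$.
- **(F2)** For every probability measure $\nu$, the class $l\circ\mathcal F$ has an $L_1(\nu)$ cover of radius $\Delta$ and size at most $M$.
- **(F3)** $\mathcal G=\{g\}$, $M=1$ and $\Delta=\mathfrak R_n^g(l\circ\mathcal F)$.

A finite class satisfies (F2) with $M=|\mathcal F|$ and $\Delta=0$. A loss class of pseudo-dimension $V\ge1$ satisfies it with $\Delta=1/n$ and $\log M\le CV\log n$ (Haussler, 1995). The next lemma is proved in Appendix A.2.

**Lemma 4.2.** *Let $(M,\Delta)$ be admissible, $\lambda\in(0,1]$, $\delta\in(0,1)$ and $t=\Gamma_n^2+\log(2M/\delta)/n$. With probability at least $1-\delta$, all $\theta,\theta'\in\mathcal F\times\mathcal G$ satisfy*
$$\max\big\{|(P-P_n)(\mu_\theta-\mu_{\theta'})|,\ |(P-P_n)d_{\theta\theta'}|\big\}\le\lambda Pd_{\theta\theta'}+C\Big(\Delta+\frac t\lambda\Big).$$

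### 4.2. Analysis of Learning the Label Predictor

The two lemmas yield our main result, proved in Appendix A.3.

**Theorem 4.3.** *Let $(M,\Delta)$ be admissible, let $\delta\in(0,1)$, and put*
$$\tau=\inf_{g\in\widehat{\mathcal G}}H(g)+\Gamma_n^2+\frac{\log(2M/\delta)}n.$$
*For every distribution $p_*$, each of the following holds with probability at least $1-\delta$.*

*(a) For every loss with values in $[0,1]$,*
$$R_{l,g_1}(f_1)-R^*\le C\big(\sqrt{R^*\tau}+\tau+\Delta\big).$$

*(b) For every $\eta$-curved loss with values in $[0,1]$,*
$$R(\hat y)-R^*\le C\big(\tau/\eta+\Delta\big).$$

The SU bound concerns the case $\mathcal G=\{g\}$. There, part (a) with (F3) recovers (2.2) up to a constant, without any term in $\mathfrak R_n^*$. Part (b), together with $H\le K$ and the contraction inequality, gives the first improvement.

**Corollary 4.4.** *Under the hypotheses of the SU bound, if $l$ is $\eta$-curved, then with probability at least $1-\delta$,*
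$$R(\hat y)-R^*\le CL_l\mathfrak R_n^g(\mathcal F)+\frac C\eta\Big(C_\sigma+\frac{\mathrm{MSE}(g)}{2\sigma^2}+\frac{\log(2/\delta)}n\Big).$$

The second line of (2.2) has disappeared, whatever the value of $R^*$. The proof in case (F3) does not use Gaussianity. That case therefore holds for any fixed imputation kernel, including one for mixed discrete and continuous WFs.

### 4.3. Analysis of Learning the Feature Estimator

The second improvement concerns the cost of learning $g$. Let $K^*=\inf_{g\in\mathcal G}K(g)$. The SU bound is evaluated at a fitted model, so it pays for $K^*$ plus the excess MSE of that model. Theorem 4.3 pays for $K^*+\Gamma_n^2$. Appendix A.4 proves the following estimates.

**Corollary 4.5.** *Let $\widehat{\mathcal G}=\mathcal G$. Theorem 4.3 holds with $\tau=K^*+\gamma_n+\log(2M/\delta)/n$ in the following cases.*

*(i) If $\mathcal G=\mathcal G_1\times\dots\times\mathcal G_k$, we may take*
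$$\gamma_n=\frac{\log^4n}{\sigma^2}\Big(\sum_{j=1}^k\overline{\mathfrak R}_n(\mathcal G_j)\Big)^2.$$

*(ii) If $\log N(u)\le Au^{-p}$ on $(0,1]$, we may take, up to a factor depending only on $A$ and $p$,*
$$\gamma_n=\begin{cases}(\log n)^{p/2}/n,&p<2,\\(\log n)^2/n,&p=2,\\n^{-2/p},&p>2.\end{cases}$$

In the analysis of Sugiyama and Uchida, the sum of Rademacher complexities enters $K$ to the first power and is then placed under a square root. For curved losses, (i) raises its exponent from $1/2$ to $2$.

Part (ii) applies to $\beta$-Hölder balls on $[0,1]^{d_{\rm o}}$, with $p=d_{\rm o}/\beta$. Their minimax excess MSE has order $n^{-2/(2+p)}$ (Stone, 1982), which is polynomially larger than $\gamma_n$ for every $p$. The gain arises because a label model that is sensitive to small errors in $g$ must also have a large imputation variance. The variance term in Lemma 4.2 therefore absorbs the first-order effect of those errors.

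Finally, consider WFs without a conditional density, such as $X^{\rm w}=g^*(X^{\rm o})$. Then $K=\infty$. Following the smoothed-benchmark viewpoint of Chandrasekaran et al. (2024), put
$$R^*_\sigma=\inf_{f\in\mathcal F}\mathbb E\,l\big(f(X^{\rm w}+\sigma Z,X^{\rm o}),Y\big).$$
The next result is proved in Appendix A.5.

**Corollary 4.6.** *Theorem 4.3 remains true with $R^*_\sigma$ in place of $R^*$ and $\mathrm{MSE}(g)/(4\sigma^2)$ in place of $H(g)$.*

## 5. Lower bounds

Take labels $\pm1$, predictions in $[-1,1]$, and the losses $l_1(a,y)=|a-y|/2$ and $l_2(a,y)=(a-y)^2/4$. The loss $l_2$ is $\frac1{16}$-curved.

In this section a *learner* receives $n$ samples with their exact WFs and may output any randomized predictor based on $X^{\rm o}$. Its *error* on a family of distributions is the supremum of its expected risk minus $R^*$. Our algorithm does not depend on $\delta$, so its bounds integrate to bounds in expectation. See Appendix A.6 for the proof of the following theorem.

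**Theorem 5.1.** *Let $k=1$ and $s\in\{1,2\}$.*

*(i) For every $n$ and $0<K_0\le r\le1$, there are one-element classes $\mathcal F,\mathcal G$ and distributions with $R^*\le r$ and $K^*\le K_0$ on which every learner has error at least $\sqrt{rK_0}/4$ for $l_1$. The same holds for $l_2$ with the bound $K_0/18$.*

*(ii) For $l_2$, there is such an instance with $R_{l,g}(f)-R^*\ge\sqrt{rK_0}/3$.*

*(iii) For every $p>0$, there are a one-element class $\mathcal F$, a class $\mathcal G$ with $\log N(u)\le2u^{-p}$ on $(0,1]$, and a family of distributions with $K^*=0$ such that, for large $n$, every learner has $l_s$-error at least $c_pn^{-s/p}$.*

*(iv) On the family in (iii), every learner that does not use the labels has $l_s$-error at least $c_pn^{-s/(2+p)}$ for large $n$.*

By (i), the dependence on the feature error is optimal in both parts of Theorem 4.3. By (ii), the single-imputation predictor of the SU bound cannot attain the linear rate. By (iii), the rates for $p>2$ are minimax optimal up to constants. For $p\le2$, they are within logarithms of the rates $n^{-1/2}$ and $n^{-1}$ needed even for finite classes in ordinary supervised learning (Audibert, 2009).

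Sequential learning fits $g$ without labels, and here it has no choice of $f$. Part (iv) therefore shows that it is polynomially suboptimal for every $p>0$, whatever estimator of $g$ it uses.

## 6. Conclusion

For curved losses, two imputations make the excess risk of continuous WFL linear in the feature error. For every bounded loss, joint learning replaces the estimation error of the feature model by a squared complexity. Both gains are optimal in the worst case. The first is unavailable to the single-imputation predictor, and the second to sequential learning.

## References

- Alon, N., Ben-David, S., Cesa-Bianchi, N., and Haussler, D. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 1997.
- Audibert, J.-Y. Progressive mixture rules are deviation suboptimal. *NeurIPS*, 2007.
- Audibert, J.-Y. Fast learning rates in statistical inference through aggregation. *Ann. Statist.*, 2009.
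- Bing, X., He, X., and Wang, C. Kernel ridge regression with predicted feature inputs and applications to factor-based nonparametric regression. arXiv:2505.20022, 2025.
- Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford, 2013.
- Chandrasekaran, G., Klivans, A., Kontonis, V., Meka, R., and Stavropoulos, K. Smoothed analysis for learning concepts with low intrinsic dimension. *COLT*, 2024.
- Fathollah Pour, A. and Ashtiani, H. Benefits of additive noise in composing classes with bounded capacity. *NeurIPS*, 2022.
- Foster, D. J. and Syrgkanis, V. Orthogonal statistical learning. *Ann. Statist.*, 2023.
- Haussler, D. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
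- Ipsen, N. B., Mattei, P.-A., and Frellsen, J. How to deal with missing data in supervised deep learning? *ICLR*, 2022.
- Kanade, V., Rebeschini, P., and Vaškevičius, T. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461, 2022.
- Liang, T., Rakhlin, A., and Sridharan, K. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.
- Maurey, B. Some deviation inequalities. *Geom. Funct. Anal.*, 1991.
- Srebro, N., Sridharan, K., and Tewari, A. Smoothness, low noise and fast rates. *NeurIPS*, 2010.
- Stone, C. J. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.
- Sugiyama, K. and Uchida, M. A unified framework for generalization error analysis of learning with arbitrary discrete weak features. *ICML*, 2025a.
- Sugiyama, K. and Uchida, M. Unified analysis of continuous weak features learning with applications to learning from missing data. *ICML*, 2025b.
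- Xu, A. and Raginsky, M. Minimum excess risk in Bayesian learning. *IEEE Trans. Inform. Theory*, 2022.

## A. Proofs

### A.1. Proof of Lemma 4.1

Fix $z$. Let $p,q$ be the densities of the exact and imputed WFs with respect to a common dominating measure. Let $\ell(w)\in[0,1]$ be the loss of $f$ at $(w,z)$, and put $\rho^2=\int(\sqrt p-\sqrt q)^2$, so that $P\rho^2=H(g)$.

The triangle inequality in $L_2$ over $(w,z)$, applied to $\sqrt{\ell q}=\sqrt{\ell p}+\sqrt\ell(\sqrt q-\sqrt p)$, gives (4.1).

Next, $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$. By Cauchy–Schwarz,
$$\mu_\theta-\int\ell p=\int(\mu_\theta-\ell)(p-q)\le2\rho\sqrt{v_\theta}+\rho^2\le bv_\theta+(1+1/b)\rho^2.$$
Averaging over $z$ gives (4.2). ∎

### A.2. Proof of Lemma 4.2

On $\mathbb R^n$, write $\langle v,w\rangle=\frac1n\sum_iv_iw_i$ and $\|v\|^2=\langle v,v\rangle$. The Euclidean norm remains $|\cdot|$.

Maurey's convex property $(\tau)$ (1991, Theorem 3) states that, for convex $F:\mathbb R^n\to\mathbb R$,
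$$\mathbb E\exp\Big(\inf_y\{F(\epsilon-y)+|y|^2/16\}\Big)\cdot\mathbb Ee^{-F(\epsilon)}\le1.$$
Take $F(x)=nb\sup_{v\in V}\langle x,v\rangle$, with $V$ bounded and $b>0$. Exchanging the infimum and supremum can only decrease the exponent. With Jensen's inequality for the second factor, this gives
$$\mathbb E\exp\Big(nb\sup_{v\in V}\{\langle\epsilon,v\rangle-4b\|v\|^2\}\Big)\le e^{nb\operatorname{rad}(V)}.\tag{A.1}$$

**Step 1: Gaussian shifts.** For measurable $\phi:\mathbb R^{2k}\to[-1,1]$, let $A(a)$ and $B(a)$ be the means of $\phi$ and $\phi^2$ under $q_a=\mathcal N(a,\sigma^2I)$. We claim that, if $u\le u_0$ and $|a-a'|\le\sqrt2u\sigma$, then
$$|A(a)-A(a')|\le4u\sqrt{B(a)+1/n}.\tag{A.2}$$

Put $\alpha=|a-a'|/\sigma$. Then
$$\int(\sqrt{q_a}-\sqrt{q_{a'}})^2=2(1-e^{-\alpha^2/8})\le\alpha^2/4.\tag{A.3}$$
Cauchy–Schwarz gives $|A(a)-A(a')|\le\frac\alpha2\big(\sqrt{B(a)}+\sqrt{B(a')}\big)$.

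Under $q_{a'}$, the variable $\log(q_{a'}/q_a)$ has law $\mathcal N(\alpha^2/2,\alpha^2)$. Since $\alpha^2/2+\alpha\sqrt{2\log n}\le3$, it exceeds $3$ with probability at most $1/n$. Hence $B(a')\le e^3B(a)+1/n$. The claim follows from $(1+e^{3/2})/\sqrt2<4$.

**Step 2: symmetrization.** Let $\varphi(x)$ be one of $x$, $x^2$ and $-x^2$. On $[-1,1]$ it is 2-Lipschitz, and $|\varphi(x)|\le|x|$. For $z=(x^{\rm o},y)$, define
$$\phi_{ff'}(w,w',z)=\varphi\big(l(f(w,x^{\rm o}),y)-l(f'(w',x^{\rm o}),y)\big).$$
Let $A_{\theta\theta'}(z)$ be its Gaussian mean at center $(g(x^{\rm o}),g'(x^{\rm o}))$. Thus $A_{\theta\theta'}$ equals $\mu_\theta-\mu_{\theta'}$ or $\pm d_{\theta\theta'}$. The corresponding second moment is at most $d_{\theta\theta'}(z)$.

Identify functions with their vectors of sample values, and put
$$T=\sup_{\theta,\theta'}\{(P-P_n)A_{\theta\theta'}-\lambda(P+P_n)d_{\theta\theta'}\},\qquad W=\sup_{\theta,\theta'}\{\langle\epsilon,A_{\theta\theta'}\rangle-\lambda P_nd_{\theta\theta'}\}.$$
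By Jensen's inequality, replacing $P$ by an independent empirical measure $P_n'$ can only increase the exponential moments of $T$. Randomly swapping corresponding points of the two samples preserves $P_n'+P_n$. The resulting supremum is at most a sum of two variables distributed as $W$. By Cauchy–Schwarz,
$$\mathbb Ee^{bT}\le\mathbb Ee^{2bW}\qquad(b>0).\tag{A.4}$$

Let $\kappa=\lambda/1729$. We will show that
$$\frac2{n\kappa}\log\mathbb Ee^{n\kappa W/2}\le48\Delta+\frac\lambda n+\frac1\kappa\Big(4\Gamma_n^2+\frac{8\log M}n\Big).\tag{A.5}$$
Steps 3 and 4 prove this in cases (F1) and (F2), conditionally on $z_1,\dots,z_n$. Step 5 treats (F3).

**Step 3: the label class.** Fix probability measures $\nu_1,\dots,\nu_n$ on $\mathbb R^{2k}$. We claim that $\mathcal F^2$ splits into at most $M^2$ parts, each satisfying
$$\operatorname{rad}\Big\{\Big(\int\phi_{ff'}(\cdot,z_i)\,d\nu_i\Big)_{i\le n}:(f,f')\text{ in the part}\Big\}\le4\Delta.\tag{A.6}$$

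Under (F1), move the integrals outside the supremum by Jensen's inequality. Contraction removes $\varphi$ at a factor 2, and each of the two losses contributes at most $\Delta$.

Under (F2), cover $l\circ\mathcal F$ with respect to the $(w,z)$ and $(w',z)$ marginals of $\frac1n\sum_i\nu_i\otimes\delta_{z_i}$, using centers with values in $[0,1]$. On a product of two cells, all the vectors lie within normalized $\ell_1$ distance $4\Delta$ of one fixed vector. This proves (A.6).

**Step 4: chaining over the feature class.** Fix $J$ with $N(u_J)<\infty$. Put $h_j=\log N(u_j)$, $c_0=1$, and $c_j=u_j$ for $j\ge1$. Then $\sum_jc_j\le2$.

For each $j\le J$, fix a minimal cover of $\mathcal G$ on the sample at radius $u_j\sigma$. Given $\theta,\theta'$, write $A=A_{\theta\theta'}$ and $s^2=P_nd_{\theta\theta'}+1/n$. Let $A^{(j)}$ be the vector obtained by replacing $g,g'$ with their level-$j$ centers. We have $\|A\|\le s$, and (A.2) gives $\|A-A^{(j)}\|\le4u_js$. The increments $\xi_0=A^{(0)}$ and $\xi_j=A^{(j)}-A^{(j-1)}$ therefore satisfy
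$$\|\xi_j\|\le12c_js.\tag{A.7}$$

Let $V_j$ be the set of all vectors $\xi_j$ that occur. We claim that $V_j$ is a union of at most $M^4e^{4h_j}$ sets, each with $\operatorname{rad}\le24c_j\Delta$. For $j=0$, fix the two centers and apply (A.6).

For $j\ge1$, fix the four centers, for which there are at most $e^{4h_j}$ choices. At each sample point, the two Gaussian means are within $3\sqrt2u_j\sigma$ of each other. By Pinsker's inequality, the two laws have total variation distance $\pi_i\le3u_j$. Their difference equals $\pi_i(\nu_i^+-\nu_i^-)$ for probability measures $\nu_i^\pm$ that do not depend on $f,f'$. Intersect the partitions from Step 3 for $\nu^+$ and $\nu^-$. By contraction, each of the at most $M^4$ parts has $\operatorname{rad}\le2\cdot3u_j\cdot4\Delta$, as claimed.

Now put
$$S=\sum_{j=0}^Jc_j\sqrt{h_j},\qquad w_j=c_j+\frac{c_j\sqrt{h_j}}S,\qquad b_j=\frac{\kappa w_j}{c_j^2},$$
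with $w_j=c_j$ if $S=0$. These choices give
$$\sum_jw_j\le3,\qquad\sum_j\frac1{b_j}\le\frac2\kappa,\qquad\sum_j\frac{h_j}{b_j}\le\frac{S^2}\kappa.\tag{A.8}$$

Let $W_j=\sup_{v\in V_j}\{\langle\epsilon,v\rangle-4b_j\|v\|^2\}$. By (A.7), $4\sum_jb_j\|\xi_j\|^2\le1728\kappa s^2$. Also, $\langle\epsilon,A-A^{(J)}\rangle\le4u_Js\le\kappa s^2+4u_J^2/\kappa$. Consequently,
$$W\le\sum_jW_j+\frac\lambda n+\frac{4u_J^2}\kappa.$$

Summing (A.1) over the parts of $V_j$ gives
$$\log\mathbb Ee^{nb_jW_j}\le24nb_jc_j\Delta+4h_j+4\log M.$$
Apply Hölder's inequality with exponents $2b_j/\kappa$, whose reciprocals sum to at most one. By (A.8),
$$\frac2{n\kappa}\log\mathbb E\exp\Big(\frac{n\kappa}2\sum_jW_j\Big)\le48\Delta+\frac{4S^2+8\log M}{n\kappa}.$$
Since $u_J^2+S^2/n\le(u_J+S/\sqrt n)^2$, taking the infimum over $J$ proves (A.5).

**Step 5: case (F3).** Let $\hat r$ be the Rademacher average of $\{A_{\theta\theta'}\}$ on the sample. Jensen's inequality and contraction give $\mathbb E\hat r\le4\Delta$. Since $\|A_{\theta\theta'}\|^2\le P_nd_{\theta\theta'}$, (A.1) gives $\mathbb E_\epsilon e^{n\kappa W/2}\le e^{n\kappa\hat r/2}$.

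For a class bounded by one, $n\hat r$ is self-bounding, so $\log\mathbb Ee^{bn\hat r}\le(e^b-1)n\mathbb E\hat r$ (Boucheron et al., 2013, Section 3.3 and Theorem 6.12). Taking $b=\kappa/2$ and using $e^b-1\le2b$ proves (A.5).

**Step 6: conclusion.** By (A.4), (A.5) and Markov's inequality, with probability at least $1-\delta$ we have $T\le E:=C(\Delta+t/\lambda)$ for all three choices of $\varphi$. Exchanging $\theta$ and $\theta'$ supplies the other sign for $\varphi(x)=x$. Both deviations in the lemma are thus at most $\lambda(P+P_n)d_{\theta\theta'}+E$.

If $\lambda\le1/3$, this implies $P_nd_{\theta\theta'}\le2Pd_{\theta\theta'}+3E/2$. Both deviations are then at most $3\lambda Pd_{\theta\theta'}+3E/2$. Replacing $\lambda$ by $\lambda/3$ completes the proof. ∎

### A.3. Proof of Theorem 4.3

Let $E_\lambda=C(\Delta+t/\lambda)$ be the remainder in Lemma 4.2, with $C$ large enough that $E_\lambda\ge1/n$. The event in that lemma is uniform over $\mathcal F\times\mathcal G$. We may therefore compare with any $\theta=(f,g)\in\mathcal F\times\widehat{\mathcal G}$, although $\widehat{\mathcal G}$ is random. Subscripts 1 and 2 stand for $\theta_1$ and $\theta_2$.

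**(a)** Take the deterministic value $\lambda=\frac12\sqrt{t/(R^*+t)}\le\frac12$. Losses lie in $[0,1]$, so $d_{1\theta}\le\mu_1+\mu_\theta$. Step 2 of the algorithm and Lemma 4.2 give
$$P\mu_1-P\mu_\theta\le\lambda(P\mu_1+P\mu_\theta)+2E_\lambda.$$
Rearranging and using (4.1),
$$P\mu_1\le(1+4\lambda)\big(\sqrt{R_l(f)}+\sqrt{H(g)}\big)^2+4E_\lambda.$$
Take the infimum over $f$ and $g$. The claim follows from $\lambda R^*\le\frac12\sqrt{R^*t}$ and $t/\lambda\le2\sqrt{R^*t}+2t$.

**(b)** Take $\lambda=\eta/6$. Adding the optimality inequalities from steps 2 and 3 of the algorithm gives
$$P_n(\mu_1+\mu_2-2\mu_\theta)\le\eta P_nd_{12}-\eta P_nd_{1\theta}+2/n.$$
Write $\mu_1+\mu_2-2\mu_\theta=(\mu_2-\mu_1)+2(\mu_1-\mu_\theta)$. Apply Lemma 4.2 to these two differences and to $d_{12}$ and $d_{1\theta}$. Since $\eta\le1$,
$$\begin{aligned}P(\mu_1+\mu_2-2\mu_\theta)&\le(\eta+2\lambda)Pd_{12}-(\eta-3\lambda)Pd_{1\theta}+7E_\lambda\\&\le2\eta Pd_{12}-\tfrac\eta2Pv_\theta+7E_\lambda,\end{aligned}$$
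where the last line uses $d_{1\theta}\ge v_\theta$. By (3.2) and then (4.2),
$$R(\hat y)\le P\mu_\theta-\tfrac\eta4Pv_\theta+\tfrac72E_\lambda\le R_l(f)+\tfrac5\eta H(g)+\tfrac72E_\lambda.$$
Taking the infimum over $f$ and $g$ proves the claim. ∎

### A.4. Proof of Corollary 4.5

**(i)** We pass through fat-shattering dimensions, as in Srebro et al. (2010). Put $\rho_j=\overline{\mathfrak R}_n(\mathcal G_j)$ and $\Sigma=\sum_j\rho_j$. Coordinates with $\rho_j=0$ contain one function and can be ignored.

Suppose $\mathcal G_j$ shatters $D\le n$ points with margin $\alpha$. Repeating these points evenly and applying Khintchine's inequality gives $\rho_j\ge\frac\alpha2\sqrt{D/n}$. Hence $\mathrm{fat}_\alpha(\mathcal G_j)\le4n\rho_j^2/\alpha^2$ for $\alpha>2\rho_j$. The case $D=1$ shows that, after subtracting one fixed member, the class is bounded by $4\sqrt n\rho_j$.

Alon et al. (1997) show that a class bounded by $B$ has, on any $n$ points, an $\ell_\infty$ cover of radius $\alpha$ and log-size at most $C\,\mathrm{fat}_{c\alpha}\log^2(2+nB/\alpha)$. Use radius $u\sigma\sqrt{\rho_j/\Sigma}$ in coordinate $j$ and take the product of the covers. This gives
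$$\log N(u)\le\frac{Cn\Sigma^2\log^2n}{u^2\sigma^2}\qquad\text{for }u\ge u_*:=C\Sigma/\sigma.$$

If $u_*>u_0$, then $\gamma_n\ge c$ and the claim is trivial. Otherwise take the largest $J$ with $u_J\ge\max\{u_*,1/n\}$. Then $J\le\log_2n$, and
$$\Gamma_n\le2u_*+\frac2n+\frac{C\Sigma\log n}\sigma\big(\sqrt{\log n}+J\big)\le C\sqrt{\gamma_n}+\frac2n.$$
After squaring, the last term is absorbed by $\log(2M/\delta)/n$.

**(ii)** For every $J$,
$$\Gamma_n\le u_J+\sqrt{A/n}\,\Big((\log n)^{p/4}+\sum_{j=1}^Ju_j^{1-p/2}\Big).$$
Take $J\to\infty$ if $p<2$, and $u_J$ of order $n^{-1/p}$ if $p\ge2$. ∎

### A.5. Proof of Corollary 4.6

Apply Theorem 4.3 to the law of $(X^{\rm w}+\sigma Z,X^{\rm o},Y)$. This leaves $P$ unchanged and replaces $R^*$ by $R^*_\sigma$. The new conditional law of the WFs is a mixture of the laws $\mathcal N(X^{\rm w},\sigma^2I)$. By convexity of the squared Hellinger distance and (A.3), its feature error is at most $\mathrm{MSE}(g)/(4\sigma^2)$. ∎

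### A.6. Proof of Theorem 5.1

The proof uses the orthogonality of parity functions, a standard device for lower bounds (Blum et al., 1994).

**The basic instance.** Fix $D\ge1$ and $\alpha\in(0,1]$. For $\omega\in\{0,1\}^D$, let $\chi_\omega(x)=(-1)^{\omega\cdot x}$, and define a distribution by
$$X^{\rm o}\sim\mathrm{Unif}\{0,1\}^D,\qquad Y=\chi_\omega(X^{\rm o}),\qquad X^{\rm w}=\sigma\alpha\chi_\omega(X^{\rm o})+\sigma Z.$$
Let $\Phi$ be the standard normal distribution function and put $b=\mathbb E[Y\operatorname{sign}X^{\rm w}]=2\Phi(\alpha)-1$. By concavity, $b\ge2\alpha/3$. For $l_1$, take $f=\operatorname{sign}(w)$, whose risk is $(1-b)/2$. For $l_2$, take $f=b\operatorname{sign}(w)$, whose risk is $(1-b^2)/4$.

Consider the reference law under which $X^{\rm o}$ and $Y$ are uniform, $X^{\rm w}\sim\mathcal N(0,\sigma^2)$, and all three are independent. Let $L_\omega$ be the likelihood ratio of the training sample with respect to it. Its second moment under the reference law is $\Lambda=(2e^{\alpha^2})^n$. If the labels are removed, it is $\Lambda=e^{n\alpha^2}$.

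Let $a\in[-1,1]$ be the learner's prediction at a fresh point $x$, and let $\varrho$ be $\mathbb E[aY]$ averaged over $\omega$. Cauchy–Schwarz and the orthonormality of the $\chi_\omega$ give
$$\varrho=\mathbb E_0\mathbb E_x\Big[a\,2^{-D}\sum_\omega L_\omega\chi_\omega(x)\Big]\le\sqrt{2^{-D}\Lambda}.$$
The learner's average risk equals $(1-\varrho)/2$ for $l_1$ and is at least $(1-2\varrho)/4$ for $l_2$. Therefore, if
$$\sqrt{2^{-D}\Lambda}\le\alpha^2/9,\tag{A.9}$$
its error is at least $\alpha/4$ for $l_1$ and at least $\alpha^2/18$ for $l_2$.

**(i)** Use the basic instance with probability $r$. Otherwise let $X^{\rm o}$ be an extra point, at which $Y=f=1$ and $X^{\rm w}=\sigma Z$. Take $\mathcal G=\{0\}$ and $\alpha=\sqrt{K_0/r}$. Then $R^*\le r$ and $K^*=r\alpha^2/2\le K_0$.

Add the same extra component to the reference law. We still have $\Lambda\le(2e)^n$, so (A.9) holds for large $D$. The comparator has zero loss at the extra point. The two errors are thus at least $r\alpha/4$ and $r\alpha^2/18$, as required.

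**(ii)** In the same instance, use $f=\operatorname{sign}(w)$ on the cube with the loss $l_2$. Then $R_{l,0}(f)=r/2$ and $R^*=r(1-b)/2$. The difference is $rb/2\ge\sqrt{rK_0}/3$.

**(iii) and (iv)** Let $\mathcal X^{\rm o}$ be the disjoint union of the cubes $\{0,1\}^D$, $D\ge1$, and use $\alpha_D=D^{-1/p}$ on the $D$-th cube. Define $f$ on each cube as in the basic instance. Let $\mathcal G$ consist of the functions equal to $\sigma\alpha_D\chi_\omega$ on one cube and zero elsewhere. The family consists of the corresponding basic instances, each of which has $K^*=0$.

The zero function and the functions with $D<u^{-p}$ cover $\mathcal G$ at radius $u\sigma$. Hence $\log N(u)\le(u^{-p}+1)\log2\le2u^{-p}$ for $u\le1$.

For (iii), take $D=4n$. For (iv), take $D=\lceil4n^{p/(p+2)}\rceil$, so that $n\alpha_D^2\le D/4$. In both cases $\Lambda\le(2e)^{D/4}$, and so $2^{-D}\Lambda\le0.77^D$. Thus (A.9) holds for large $n$, and the $l_s$-error is at least $D^{-s/p}/18$. Substituting the two values of $D$ completes the proof. ∎

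## B. Limitations

The constants are not optimized, and the minimizations in Definition 3.2 may be nonconvex. When $\mathcal G$ has more than one element, the complexities we use are worst-case rather than distribution-dependent.

The lower bounds establish optimality over classes with a given entropy. A particular class, such as a Hölder ball, may admit a faster rate. Finally, as in the SU bound, $K^*$ is at least the conditional mutual information $I(X^{\rm w};Y\mid X^{\rm o})$, so it need not be small.
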